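# Linear Bandits with Oracle Logs: When Confounding Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle sees a hidden random parameter, plays the best of $K$ random unit-norm arms in $\mathbb R^d$, and logs its choice and a noisy bounded reward. We determine what $n$ such confounded records are worth to an agent that never sees the parameter. With two arms per round, a record is worth one experiment, up to constants. With three, $O(d/\epsilon^4)$ records determine the mean of every arm to within $\epsilon$, for every distribution of the parameter on the unit ball. Adaptive experiments need $\Omega(d^2/\epsilon^2)$ rounds for the same task. More generally, we find the minimax width of the mean bounds and the minimax regret over $T$ rounds, up to universal constants, for all $n,T,d$ and $K$. A spectral algorithm attains both.

## 1 Introduction

We consider a linear bandit whose reward parameter is redrawn in every round and hidden from the agent. The agent competes with the arm that is best for the average parameter. Before it starts, it receives the log of an oracle that did see the parameter and always played the best available arm.

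Recommendation logs have this form. A user is shown a few items, picks her favourite and rates it. Her tastes determine both the choice and the rating, but they are not recorded. An item is therefore rated only by users who preferred it to the alternatives, and the log overstates its mean reward.

Sharma, Basu, Shanmugam and Sanjay Shakkottai [1] use such logs as a source of *mean bounds*. For a fixed set of arms and an infinite log, they derive an interval around each mean and pass the intervals to an online algorithm. That algorithm allows a freshly sampled action set in each round. We give the oracle freshly sampled action sets too, and ask:

> How many online experiments is one confounded record worth?

One might expect the answer to be at most one. It can be much larger, because the oracle's choices are noiseless even though its rewards are noisy. The choices alone cannot determine the average parameter, or even its sign. They do reveal the directions in which the parameter tends to be large. A vector in the unit ball has few such directions, and its mean must lie near their span. The noisy rewards are then needed for only a few coordinates. Our contributions are as follows, with $L=\min\{d,\log K\}$.

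**Contribution 1: Mean Bounds from Finite Logs:** We present Projected Estimation from Arms and Rewards in Logs (PEARL). For $K\ge3$, it bounds all means to within $\epsilon$ using a number of records of order
$$\frac{d}{L^2\epsilon^2}\,\min\Big\{d,\;L+\frac1{\epsilon^2}\Big\}$$
(Theorem 2). No low-rank or parametric assumption is made on the hidden distribution.

**Contribution 2: Matching Lower Bounds:** Theorem 4 shows that this number is optimal, and that no other non-adaptive design of the logged action sets improves it. With $K=2$, or with experiments in place of records, order $d^2/\epsilon^2$ samples are necessary. At constant accuracy, the third arm thus saves a factor of order $d$.

**Contribution 3: Minimax Regret:** The same two theorems give the minimax regret for every log size and horizon, with no logarithmic gap.

**Contribution 4: Non-uniform Arms:** Theorem 6 shows that a sample size linear in $d$ does not require rotational symmetry. The estimator there uses two arms that the oracle *rejected*.

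### 1.1 Related Work

Confounded logs are converted into mean bounds in [1, 2] and into linear constraints in [3]. Unconfounded offline data for linear bandits is studied in [4]. Such data amounts to a collection of experiments, so it is subject to the $d^2/\epsilon^2$ lower bound. Kausik, Tan and Tewari [5] learn a subspace from offline trajectories. They assume exact low rank, several observations per user, and a logging policy that ignores the latent state. We have no rank assumption and one observation per user, and our gain comes from the logging policy using the latent state.

Observing only the outcome of the best option is Roy's self-selection model [6]. Finite-sample results with parametric noise appear in [7], and identification results for random coefficients appear in [8]. Our unbiased estimator is an average-derivative estimator in the sense of Stoker [9]. On its own it needs order $d^2$ records when $K$ is fixed. Projecting on leading eigenvectors without an eigengap is used for mixed regression in [10].

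The contrast between pairs and triples is known for *identification from choices*. Cherapanamjeri, Daskalakis, Farina and Mohammadpour [11] show that best-of-three choices identify the covariance of a probit model, while pairwise choices do not. Ge, Halpern, Kehne and Vorobeychik [12] recover moments of a population of linear utilities from a few queries per voter. Our target, the mean reward, is identified for every $K$, and never by choices alone. What is new is that second-moment information changes the dimension dependence of learning this first moment, along with the exact rates.

Our lower bound combines the van Trees inequality [13], the hypercontractive argument behind the level-$k$ inequalities [14], and entropy dissipation along the heat flow [15]. Related bounds on the Fisher information of quantized samples appear in [16].

## 2 Linear Bandits with Oracle Logs

Let $d,K\ge2$, and let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^d$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. A variable is $\beta$-subgaussian if its $\psi_2$ norm is at most $\beta$.

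**The Environment:** In each round, a parameter $\theta$ is drawn from an unknown distribution on the unit ball, with mean $\theta^*$. Independently, an action set $\mathcal A$ of $K$ arms is drawn i.i.d. from $\sigma$. Playing $a$ yields a reward in $[-1,1]$ whose law depends only on $(a,\theta)$ and has mean $\langle a,\theta\rangle$. Rounds are independent. An *environment* consists of the law of $\theta$ and the reward laws.

**Confounded Logs:** Write $\theta=\|\theta\|u$ with $u\in\mathbb S$, taking $u=e_1$ if $\theta=0$. The oracle plays $A=\arg\max_{a\in\mathcal A}\langle a,u\rangle$, receives $Y$, and records $(\mathcal A,A,Y)$. The log has $n$ independent records.

**The Agent:** The agent reads the log and then plays $T$ new rounds, seeing $\mathcal A_t$ but not $\theta_t$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-A_t,\theta^*\rangle .$$
An *experiment* is a round in which the agent plays any unit vector it likes and observes the reward.

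This is the oracle of [1, Section 6.2] acting on sampled unit-norm arms, as in [1, Section 4]. A fixed visible part of the parameter is the special case in which some coordinates of $\theta$ are constant. Our rates are expressed through $\varepsilon_0=1$ and, for $n\ge1$,
$$
\varepsilon_n^2=\begin{cases}\min\Big\{1,\ \dfrac{d^2}{n}\Big\}, & K=2,\\[3mm]
\min\Big\{1,\ \dfrac1L\sqrt{\dfrac dn}+\dfrac{d}{Ln},\ \dfrac{d^2}{L^2n}\Big\}, & K\ge3.\end{cases}\tag{1}
$$
With $s=L\sqrt{n/d}$, the second case reads
$$\varepsilon_n^2=\min\big\{1,\ \min\{d,\,s+L\}/s^2\big\}.\tag{2}$$

## 3 Moments of the Oracle's Arm

The law of $M=\langle A,u\rangle$ depends only on $d$ and $K$. Define
$$m_1=\mathbb EM,\qquad m_2=\mathbb EM^2,\qquad \alpha=\frac{d(1-m_2)}{d-1},\qquad \kappa=\frac{d(dm_2-1)}{d-1}.$$

**Lemma 1.** *The following hold.*

1. *$\mathbb E[A\mid\theta]=m_1u$, $\ d\,\mathbb E[AA^\top\mid\theta]=\alpha I_d+\kappa uu^\top$, and $\mathbb E[YA\mid\theta]=m_2\theta$.*
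2. *$m_1^2\asymp m_2\asymp L/d$ and $0\le\alpha\le1$.*
3. *If $K=2$, then $\kappa=0$. If $K\ge3$, then $\kappa\asymp L$.*
4. *Given $\theta$, the variable $\sqrt d\,\langle A-m_1u,w\rangle$ is $C$-subgaussian for every $w\in\mathbb S$.*

The proof is in Appendix A. Part 3 is the source of the transition. The larger of two independent symmetric variables with the same law has the same second moment as either of them. The largest of three has a strictly greater one.

## 4 Projected Estimation from Arms and Rewards in Logs

For a vector $\hat\theta$, let $\hat u=\hat\theta/\|\hat\theta\|$, with $\hat u=e_1$ if $\hat\theta=0$. To play *greedily for $\hat\theta$* is to maximize $\langle a,\hat u\rangle$ over the current action set.

> **Algorithm 1: PEARL**
>
> **Estimation phase.** If $\varepsilon_n=1$, set $\hat\theta=0$. Otherwise let $h=\lfloor n/2\rfloor$ and do the following.
>
> 1. Set $r=d$ if $K=2$, and $r=\min\{d,\lceil s\rceil\}$ if $K\ge3$.
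> 2. Let $\Pi$ be the projector on the top $r$ eigenvectors of $\sum_{i\le h}A_iA_i^\top$.
> 3. Set $\tilde\theta=\frac1{(n-h)m_2}\sum_{i>h}Y_iA_i$ and $\hat\theta=\Pi\tilde\theta$.
>
> **Greedy phase.** Play greedily for $\hat\theta$ during the first $t_0=\lfloor d^2/\varepsilon_n^2\rfloor$ rounds.
>
> **Learning phase.** Set $\hat\theta_0=0$. For epochs $j=0,1,\dots$ of $2^j$ rounds each:
>
> 4. Set $\eta_j=d\,2^{-j/2}$ and $q_j=\eta_j/(\eta_j+\|\hat\theta_j\|)$.
> 5. In each round, with probability $q_j$, explore by playing a uniformly chosen arm. Otherwise play greedily for $\hat\theta_j$.
> 6. Set $\hat\theta_{j+1}=\frac{d}{q_j2^j}\sum Y_tA_t$, summing over the exploring rounds of the epoch.

The algorithm uses one eigendecomposition and does not need to know $T$.

### 4.1 Key Ideas

**1. Sampled action sets remove the bias:** By Lemma 1, selection multiplies $\mathbb E[YA\mid\theta]$ by a constant that does not depend on $\theta$. Hence $\tilde\theta$ is unbiased in every environment. Its variance, however, is spread over $d$ coordinates.

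**2. The choices say which coordinates matter:** The matrix $\mathbb E[uu^\top]$ has trace one and dominates $\theta^*\theta^{*\top}$. So $\theta^*$ is within $r^{-1/2}$ of its top $r$-dimensional eigenspace. When $\kappa>0$, this matrix can be estimated from the chosen arms, without using rewards.

### 4.2 Error and Regret of PEARL

**Theorem 2.** *In every environment, for all $n\ge0$ and $T\ge1$, PEARL satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\varepsilon_n^2,\qquad R_T\le C\sqrt{L/d}\;\min\big\{T\varepsilon_n,\ d\sqrt T\big\}.$$

*Proof Sketch.* The main step bounds the loss from projecting.

**Lemma 3.** *If $K\ge3$, $n\ge2$ and $r<d$, then $\mathbb E\|(I_d-\Pi)\theta^*\|^2\le C\big(1/r+(s+L)/s^2\big)$.*

An additive bound on the covariance error would be too weak for large $K$. We instead compare the covariance of the chosen arms multiplicatively with the *empirical* second moment of the hidden directions. The variance left after projection is $O((r+L)/s^2)$, and the choice of $r$ balances the two terms. Appendix B has the full proof. ∎

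Markov's inequality turns this into side information of the form used in [1].

**Corollary 2.1 (Mean bounds).** *With probability at least $0.9$, every $a\in\mathbb S$ has its mean $\langle a,\theta^*\rangle$ within $C\varepsilon_n$ of $\langle a,\hat\theta\rangle$.*

The learning phase yields the familiar rate $\sqrt{dLT}$, and we claim no novelty for it. It follows known approaches for ball-shaped action sets [17, 18].

## 5 Lower Bounds for Logs and Experiments

**Theorem 4.** *Let $n,T\ge0$ and $\varepsilon=\min\{\varepsilon_n,d/\sqrt T\}$, where $d/0=\infty$. Let the logged action sets be arbitrary sets of $K$ distinct unit vectors, either fixed in advance or drawn independently of the environment and its randomness.*

1. *Every estimator based on the log and $T$ adaptive experiments has $\mathbb E\|\hat\theta-\theta^*\|\ge c\varepsilon$ in some environment.*
2. *No procedure based on these data returns intervals of length at most $c\varepsilon$ that, in every environment, contain the means of all $a\in\mathbb S$ simultaneously with probability $0.9$.*
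3. *Every agent has $R_T\ge c\sqrt{L/d}\,\min\{T\varepsilon_n,d\sqrt T\}$ in some environment.*

*Proof Sketch.* We hide a direction $v\in\mathbb S$. In each round, let $w$ be a Brownian motion on $\mathbb S$, started at $v$ and stopped at the time when its mean is $\rho v$. Take rewards in $\{-1,1\}$ and
$$\theta=\tfrac12w\quad\text{or}\quad\theta=-\tfrac14w,\qquad\text{each with probability }\tfrac12.\tag{3}$$
Then $\theta^*=\rho v/8$. The direction $u=\pm w$ is symmetric, so the choices depend on $v$ only at order $\rho^2$. For a fixed action set, let $\mathcal I(\rho)$ be the mutual information between $v\sim\sigma$ and one record.

**Lemma 5.** *For every action set and $0<\rho\le1/2$,*
$$\mathcal I(\rho)\le \frac{4\rho^2}{d}\quad(K=2),\qquad\quad \mathcal I(\rho)\le C\rho^2L^2\min\Big\{\frac1L,\ \rho^2+\frac1d\Big\}\quad(K\ge3).$$

Along the heat flow, a bound on mutual information gives one on Fisher information. Fisher information adds over records and adaptive rounds, and integration by parts then shows that $v$ cannot be located. Appendix C has the full proof. ∎

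### 5.1 Comparisons and Discussions

**Records vs Experiments:** For $\epsilon$ below a universal constant, our results give the following sample sizes for root-mean-square error $\epsilon$. Each entry is tight up to constants. The first is attained by averaging $d\,YA$ over uniformly drawn arms.

| Data | Samples needed |
|---|---|
| Adaptive experiments | $d^2/\epsilon^2$ |
| Oracle records, $K=2$ | $d^2/\epsilon^2$ |
| Oracle records, $K=3$ | $\min\{d^2/\epsilon^2,\ d/\epsilon^4\}$ |
| Oracle records, any $K\ge3$ | $\frac{d}{L^2\epsilon^2}\min\{d,\ L+\epsilon^{-2}\}$ |
| Oracle records, $K\ge e^d$ | $1/\epsilon^2$ |

For example, with $K=3$ and $d\le n\le d^3$, the log is worth about $d^{3/2}\sqrt n$ experiments.

**The action sets must vary:** Suppose the arms are always $e_1,e_2$, and $\theta$ equals $(\frac12,x)$ or $(y,\frac12)$ with equal probability, where $|x|,|y|<\frac12$. With $\pm1$ rewards, the law of the log does not depend on $x$ or $y$, but the best arm does. In the fixed-arm setting of [1], mean bounds therefore cannot shrink to a point in general.

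**The rewards are needed:** In (3), the directions $v$ and $-v$ produce the same law of choices and opposite values of $\theta^*$.

**Partially informed oracles:** Suppose the oracle sees only a signal about $\theta$, independent of the action set, and maximizes its expected reward. Replacing $\theta$ by its conditional mean given the signal leaves $\theta^*$ unchanged, so Theorem 2 still applies.

**Noise level:** We use the standard normalization, in which arms, parameters and reward noise may all be of order one. We make no claim of a separation when the reward noise vanishes as $d$ grows.

## 6 Non-uniform Arms: Learning from Rejected Arms

Without symmetry, the covariance of the chosen arm need not have the form in Lemma 1. The rejected arms supply a substitute. Suppose the arms are $x_k/\sqrt d$, where the $x_k$ are i.i.d. with a known density $e^{-V}$ and $V\in C^1(\mathbb R^d)$. Write $\psi=\nabla V$. The arms are now unbounded, so we replace bounded rewards by a moment condition.

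**Assumption 1.** For every $w\in\mathbb S$, both $\langle x_1,w\rangle$ and $\langle\psi(x_1),w\rangle$ are $\beta$-subgaussian. Logged rewards satisfy $\mathbb EY^4\le\beta^4$.

For instance, the condition on the arms holds with $\beta$ independent of $d$ for centred densities with $cI_d\preceq\nabla^2V\preceq CI_d$.

Let $x',x''$ be the first two rejected vectors of a record. In the estimation phase of PEARL, make the substitutions
$$AA^\top\ \to\ \tfrac12\big(\psi(x')\psi(x'')^\top+\psi(x'')\psi(x')^\top\big),\qquad \frac{YA}{m_2}\ \to\ \sqrt d\,Y\sum_{k=1}^K\psi(x_k).$$
If $n<d$, return $\hat\theta=0$. Otherwise run steps 2 and 3 with $r=\min\{d,\lceil\sqrt{n/d}\,\rceil\}$.

**Theorem 6.** *Let $K\ge3$. Under Assumption 1, there is a constant $C_{K,\beta}$ such that*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C_{K,\beta}\min\big\{1,\ \sqrt{d/n},\ d^2/n\big\}.$$

*Proof Sketch.* Given $\theta$ and the winning value, the rejected arms are independent draws conditioned on a half-space with normal $u$. Integration by parts shows that the conditional mean of $\psi$ is parallel to $u$. Two rejected arms therefore give an unbiased estimate of a positive multiple of $uu^\top$. Appendix D has the full proof. ∎

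## 7 Conclusion

We determined the value of an optimal oracle's log in a linear bandit with uniformly sampled arms. From three arms per round onward, the dependence on the hidden parameter that confounds the log can make it far more informative than the same number of experiments.

Our lower bound does not cover logged action sets chosen adaptively from earlier records. For non-uniform arms, the sharp dependence on $K$ and the case of an unknown density also remain open.

## A Moments of the Oracle's Arm

### A.1 Standard Facts

Integrals and $L^p$ norms on $\mathbb S$ are with respect to $\sigma$, and $\nabla,\Delta$ are the spherical gradient and Laplacian. Write $\operatorname{Ent}(F)=\int F\log(F/\int F)$.

For $0<\rho<1$, let $H_\rho=e^{\tau\Delta}$, where $\rho=e^{-(d-1)\tau}$. This operator has a smooth positive kernel. It multiplies spherical harmonics of degree $j$ by $\rho^{\nu_j}$, where $\nu_j=j(j+d-2)/(d-1)\ge j$ and $\nu_1=1$.

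The sphere satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le\frac2{d-1}\int\|\nabla f\|^2$ ([19]; see also [15, Chapter 5]). We use two standard consequences.

**(F1)** $\|H_\rho f\|_2\le\|f\|_{1+\rho^2}$.

**(F2)** If $f$ is 1-Lipschitz on $\mathbb S^K$ with the $\ell_2$ product metric, then $f-\mathbb Ef$ is $C/\sqrt d$-subgaussian.

The next two facts follow from subgaussian and Bernstein tail bounds, with a union bound over $1/4$-nets [20, Sections 4.4 and 4.6].

**(F3)** Let $Z$ be a random matrix with at most $d$ rows and at most $d$ columns. If $z^\top Zw$ is $\beta$-subgaussian for all unit $z,w$, then $\mathbb E\|Z\|^2\le C\beta^2d$.

**(F4)** Let $Z_1,\dots,Z_h$ be independent symmetric $d\times d$ matrices. If each $w^\top Z_iw$ has subexponential norm at most $\beta$ for all unit $w$, then $\mathbb E\|\sum_i(Z_i-\mathbb EZ_i)\|\le C\beta(\sqrt{hd}+d)$.

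### A.2 Proof of Lemma 1

**Parts 1 and 4.** Given $\theta$, the law of $A$ is invariant under orthogonal maps that fix $u$. Thus $A=Mu+\sqrt{1-M^2}\,W$, where $W$ is uniform on the unit sphere of $u^\perp$ and independent of $M$. Hence $\mathbb E[A\mid\theta]=m_1u$ and
$$\mathbb E[AA^\top\mid\theta]=m_2uu^\top+\frac{1-m_2}{d-1}(I_d-uu^\top).$$
Since $\mathbb E[YA\mid\theta]=\mathbb E[AA^\top\mid\theta]\,\theta$, Part 1 follows.

The variable $M$ is a 1-Lipschitz function of the $K$ arms, so $\sqrt d(M-m_1)$ is $C$-subgaussian by (F2). So is $\sqrt d\langle W,w\rangle$, which proves Part 4.

**Part 2.** A coordinate $Z$ of a uniform unit vector satisfies $|Z|\le1$ and $\mathbb P(|Z|>t)\le2e^{-dt^2/2}$. By a union bound, any $K$ copies of $Z$, independent or not, satisfy
$$\big(\mathbb E\max_kZ_k^4\big)^{1/2}\le CL/d.\tag{4}$$
In particular, $m_1^2\le m_2\le CL/d$.

For the lower bound, write the arms as $g_k/\|g_k\|$ with $g_k$ standard Gaussian. The norms are independent of the arms, and $\max_k\langle g_k,u\rangle\le M^+\max_k\|g_k\|$. Taking expectations gives
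$$c\sqrt{\log K}\le\big(\sqrt d+\sqrt{2\log K}\big)\,\mathbb EM^+ .$$
For $t>0$, let $q=q(t)=\mathbb P(Z>t)\le\frac12$. Then $\mathbb P(M<-t)=q^K\le q/2\le\mathbb P(M>t)/2$. Therefore $m_1\ge\frac12\mathbb EM^+\ge c\sqrt{L/d}$. The bounds on $\alpha$ follow from $1/d\le m_2\le1$, the first inequality of which is shown next.

**Part 3.** We have $\mathbb P(|M|>t)=\phi_K(q)$, where $\phi_K(q)=1-(1-q)^K+q^K$. Moreover $\phi_2=\phi_1$, and
$$\phi_{K+1}(q)-\phi_K(q)=q(1-q)\big[(1-q)^{K-1}-q^{K-1}\big]\ge0 .$$
So $m_2=\mathbb EZ^2=1/d$ when $K=2$. When $K\ge3$,
$$dm_2-1\ \ge\ c_d:=d\int_0^12t\,q(1-q)(1-2q)\,dt>0 .$$
As $d\to\infty$, $\sqrt dZ$ converges in law to a standard Gaussian. Rescaling $t$ and applying Fatou's lemma gives $\liminf c_d>0$, so $c_*=\inf_{d\ge2}c_d>0$. Thus $\frac{c_*}{1+c_*}dm_2\le dm_2-1\le dm_2$, and $\kappa\asymp dm_2\asymp L$. ∎

## B Error and Regret of PEARL

### B.1 Proof of Lemma 3

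Condition on $\theta_1,\dots,\theta_h$. Let $U$ and $N$ be the $h\times d$ matrices with rows $u_i$ and $\sqrt d(A_i-m_1u_i)$. By Lemma 1, the rows of $N$ are independent, centred and $C$-subgaussian in every direction, and
$$B:=d\sum_{i\le h}A_iA_i^\top-h\alpha I_d=\kappa U^\top U+\sqrt d\,m_1(U^\top N+N^\top U)+(N^\top N-\mathbb EN^\top N).$$

Let the columns of $Q$ be an orthonormal basis of the column space of $U$. There are at most $d$ of them. For a unit vector $w$,
$$2\sqrt d\,m_1|\langle Uw,Nw\rangle|\le2\sqrt d\,m_1\|Uw\|\,\|Q^\top N\|\le\frac\kappa2\|Uw\|^2+\frac{2dm_1^2}{\kappa}\|Q^\top N\|^2 .$$
Setting $\xi=\frac{2dm_1^2}{\kappa}\|Q^\top N\|^2+\|N^\top N-\mathbb EN^\top N\|$, we obtain
$$\frac\kappa2U^\top U-\xi I_d\ \preceq\ B\ \preceq\ \frac{3\kappa}2U^\top U+\xi I_d.\tag{5}$$

For unit $z,w$, the sum $z^\top Q^\top Nw=\sum_i(Qz)_i(Nw)_i$ is $C$-subgaussian, because $\|Qz\|=1$. Also $dm_1^2/\kappa\le C$ by Lemma 1. So (F3) and (F4) give $\mathbb E\xi\le C(\sqrt{hd}+d)$.

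The matrix $U^\top U$ has trace $h$. By (5), the $(r+1)$-th largest eigenvalue of $B$ is therefore at most $3\kappa h/(2r)+\xi$. The projector $\Pi$ is onto the top $r$ eigenvectors of $B$. Using (5) again, every unit $w\in\ker\Pi$ satisfies
$$\frac1h\|Uw\|^2\le\frac3r+\frac{4\xi}{\kappa h}.$$

Let $\bar\theta=\frac1h\sum_{i\le h}\theta_i$. Since $\|\theta_i\|\le1$, we have $\langle w,\bar\theta\rangle^2\le\frac1h\sum_i\langle w,\theta_i\rangle^2\le\frac1h\|Uw\|^2$. The last display thus also bounds $\|(I_d-\Pi)\bar\theta\|^2$.

Finally, $\mathbb E\|\bar\theta-\theta^*\|^2\le1/h\le d/(Lh)$ and $h\ge n/3$. Hence
$$\mathbb E\|(I_d-\Pi)\theta^*\|^2\le C\Big(\frac1r+\frac1L\sqrt{\frac dn}+\frac d{Ln}\Big)=C\Big(\frac1r+\frac{s+L}{s^2}\Big).\qquad∎$$

### B.2 Greedy Play and the Learning Phase

Let $b=\|\theta^*\|$. If $b=0$ there is no regret, so assume $b>0$.

**Lemma 7.** *Let $D=\|\hat\theta-\theta^*\|$. Given $\hat\theta$, one greedy round has expected regret $m_1(b-\langle\hat u,\theta^*\rangle)$, and*
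$$b-\langle\hat u,\theta^*\rangle\le\min\{2b,\ 2D^2/b\}\le2D.$$

*Proof.* By Lemma 1, the best arm has expected value $m_1b$ and the greedy arm has mean $m_1\hat u$. Further, $b-\langle\hat u,\theta^*\rangle=\frac b2\|\hat u-\theta^*/b\|^2$, and $\|\hat u-\theta^*/b\|\le\min\{2,2D/b\}$. ∎

**Lemma 8.** *The first $T$ rounds of the learning phase have regret at most $Cm_1d\sqrt T$.*

*Proof.* Let $D_j=\|\hat\theta_j-\theta^*\|$ and $v_j=\eta_j(\eta_j+b)$, so that $v_j\le2v_{j+1}$. An exploring round has $\mathbb E[YA]=\theta^*/d$ and $\|YA\|\le1$. So $\hat\theta_{j+1}$ is conditionally unbiased, and
$$\mathbb E[D_{j+1}^2\mid\hat\theta_j]\le\frac{d^2}{q_j2^j}=\eta_j(\eta_j+\|\hat\theta_j\|)\le v_j+\eta_jD_j\le2v_j+\frac{D_j^2}4 .$$
Since $D_0^2\le1\le v_0$, induction gives $\mathbb ED_j^2\le8v_j$.

By Lemma 7, a round of epoch $j$ costs at most $m_1\mathbb E[bq_j+\min\{2b,2D_j^2/b\}]$. If $b\le\eta_j$, this is at most $3m_1\eta_j$.

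If $b>\eta_j$, then $\mathbb ED_j^2\le16\eta_jb$. Treating the cases $D_j\le b/2$ and $D_j>b/2$ separately gives $bq_j\le2\eta_j+4D_j^2/b$. The cost is then at most $98m_1\eta_j$.

Only epochs with $2^j\le T$ are reached, and $\sum_{2^j\le T}2^j\eta_j\le Cd\sqrt T$. ∎

### B.3 Proof of Theorem 2

**Error.** The claim is immediate if $\varepsilon_n=1$, which includes $n\le1$. Otherwise, $\tilde\theta$ is unbiased and independent of $\Pi$. By Lemma 1,
$$\mathbb E\|\Pi(\tilde\theta-\theta^*)\|^2\le\frac{\mathbb E\|\Pi A_n\|^2}{(n-h)m_2^2}\le\frac{r+\kappa}{(n-h)\,d\,m_2^2}\le C\,\frac{r+L}{s^2}.$$
There are three cases.

- If $K=2$, then $\Pi=I_d$ and the error is at most $Cd^2/n$.
- If $K\ge3$ and $r=d$, then $\Pi=I_d$ and $s+L>d$. The error is at most $Cd/s^2$.
- If $K\ge3$ and $r<d$, then $r=\lceil s\rceil$ and $s+L\le2d$. Adding the bound of Lemma 3 gives error at most $C(s+L)/s^2$.

By (1) and (2), the error is at most $C\varepsilon_n^2$ in each case.

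**Regret.** By Lemma 7, each round of the greedy phase costs at most $Cm_1\varepsilon_n$. If $T\le t_0$, then $R_T\le Cm_1T\varepsilon_n$, and $T\varepsilon_n\le d\sqrt T$. If $T>t_0$, then $t_0\varepsilon_n\le d\sqrt T\le T\varepsilon_n$, and Lemma 8 gives $R_T\le Cm_1d\sqrt T$. The result follows from $m_1\asymp\sqrt{L/d}$. ∎

## C Lower Bounds

In the environment indexed by $v$, the vector $w$ is drawn from the kernel of $H_\rho$ at $v$, the parameter is given by (3), and rewards are $\pm1$. Since $\nu_1=1$, we have $\theta^*=bv$ with $b=\rho/8$.

Fix an action set $a_1,\dots,a_K$. Let $f_k$ be the indicator of the directions for which $a_k$ is best. Put $p_k=\int f_k>0$ and $g_k(u)=f_k(u)\langle a_k,u\rangle$. Superscripts $\mathrm e$ and $\mathrm o$ denote the even and odd parts of a function.

The record shows arm $k$ and reward $y$ with probability $F_{k,y}(v)=H_\rho G_{k,y}(v)$, where
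$$G_{k,y}(w)=\frac14\Big[f_k(w)+\frac y2g_k(w)+f_k(-w)+\frac y4g_k(-w)\Big].$$
Equivalently,
$$G_{k,y}=\frac12f_k^{\mathrm e}+\frac y{16}\big(3g_k^{\mathrm e}+g_k^{\mathrm o}\big).\tag{6}$$
Note that $0\le G_{k,y}\le f_k^{\mathrm e}$ and $\int G_{k,y}\ge p_k/4$. Also $\mathcal I(\rho)=\sum_{k,y}\operatorname{Ent}(F_{k,y})$.

### C.1 Proof of Lemma 5

We have $\operatorname{Ent}(F)\le\operatorname{Var}(F)/\int F$. Even and odd parts are orthogonal and are preserved by $H_\rho$. So (6) gives
$$\mathcal I(\rho)\le\sum_k\frac{4\operatorname{Var}(H_\rho f_k^{\mathrm e})+\operatorname{Var}(H_\rho g_k)}{p_k}.\tag{7}$$
If $\phi$ is supported on a set of measure $p$, then (F1) and Hölder's inequality give
$$\|H_\rho\phi\|_2^2\le p^{(1-\rho^2)/(1+\rho^2)}\|\phi\|_2^2\le p^{1-2\rho^2}\|\phi\|_2^2.\tag{8}$$
We also use that $\sum_kp_k^{1-x}\le K^x$ for $x\in[0,1]$, by concavity.

**Case 1: $K=2$.** Each $f_k$ is the indicator of a hemisphere, so $p_k=\frac12$ and $f_k^{\mathrm e}=\frac12$ almost everywhere. Further, $\operatorname{Var}(H_\rho g_k)\le\rho^2\|g_k\|_2^2\le\rho^2/d$. By (7), $\mathcal I(\rho)\le4\rho^2/d$.

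**Case 2: $K\ge3$, $L=\log K$ and $\rho^2\le\rho_0^2:=1/(4L)$.** The non-constant harmonics of $f_k^{\mathrm e}$ have degree at least two. Therefore
$$\operatorname{Var}(H_\rho f_k^{\mathrm e})\le(\rho/\rho_0)^4\|H_{\rho_0}f_k\|_2^2,\qquad\operatorname{Var}(H_\rho g_k)\le(\rho/\rho_0)^2\|H_{\rho_0}g_k\|_2^2 .$$
By (8),
$$\sum_k\frac{\|H_{\rho_0}f_k\|_2^2}{p_k}\le\sum_kp_k^{1-2\rho_0^2}\le\sqrt e .$$
By (8), Cauchy–Schwarz and (4), and since $4\rho_0^2<1$,
$$\sum_k\frac{\|H_{\rho_0}g_k\|_2^2}{p_k}\le\int\sum_kp_k^{-2\rho_0^2}g_k^2\le\Big(\sum_kp_k^{1-4\rho_0^2}\Big)^{1/2}\Big(\int\max_k\langle a_k,u\rangle^4\Big)^{1/2}\le\frac{CL}d .$$
Substituting in (7) gives $\mathcal I(\rho)\le C\rho^2L^2(\rho^2+1/d)$. This suffices, because $\rho^2+1/d\le2/L$.

**Case 3: $K\ge3$, $L=\log K$ and $\rho^2>1/(4L)$.** We have $\|F_{k,y}\|_2\le\|H_\rho f_k^{\mathrm e}\|_2\le\|H_\rho f_k\|_2$. By Jensen's inequality and (8),
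$$\mathcal I(\rho)\le\log\sum_{k,y}\frac{\|F_{k,y}\|_2^2}{\int F_{k,y}}\le\log\Big(8\sum_kp_k^{1-2\rho^2}\Big)\le\log8+2\rho^2L\le C\rho^2L .$$
This suffices, because the minimum in the lemma is at least $1/(4L)$.

**Case 4: $L=d$.** By data processing, $\mathcal I(\rho)$ is at most the mutual information between $v$ and $w$. By Jensen's inequality, that is at most the logarithm of the squared $L^2$ norm of the heat kernel. The harmonics of degree $j$ have dimension at most $\binom{j+d-1}j$, so
$$\mathcal I(\rho)\le\log\sum_{j\ge0}\binom{j+d-1}j\rho^{2j}=-d\log(1-\rho^2)\le2\rho^2L .$$
Here the minimum in the lemma equals $1/L$. ∎

### C.2 From Mutual Information to Fisher Information

Let $\mathcal J(\rho)=\sum_{k,y}\int\|\nabla F_{k,y}\|^2/F_{k,y}$.

**Lemma 9.** *If $e\rho<1$, then $\mathcal J(\rho)\le(d-1)\,\mathcal I(e\rho)$.*

*Proof.* As functions of the heat time $\tau$, the two quantities satisfy $d\mathcal I/d\tau=-\mathcal J$, by integration by parts.

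Next we show that $\mathcal J$ is non-increasing in $\tau$. We have $\|\nabla F\|^2=\sum_{i<j}(\partial_{ij}F)^2$, where the rotation generators $\partial_{ij}=v_i\partial_j-v_j\partial_i$ commute with every heat operator $H$. By Cauchy–Schwarz,
$$\frac{(\partial_{ij}HF)^2}{HF}\le H\Big(\frac{(\partial_{ij}F)^2}F\Big).$$
Integrating over $\mathbb S$ and summing proves the monotonicity.

Passing from $e\rho$ to $\rho$ takes time $1/(d-1)$. Hence $\mathcal J(\rho)/(d-1)\le\mathcal I(e\rho)-\mathcal I(\rho)\le\mathcal I(e\rho)$. ∎

**Lemma 10.** *There is a universal $\lambda\in(0,\frac12]$ with the following property. Let $\rho=\lambda\varepsilon/e$ and $v\sim\sigma$. Every vector $z$ with $\|z\|\le1$ that is computed from the log and at most $T$ adaptive rounds satisfies $\mathbb E\langle z,v\rangle\le\frac12$.*

*Proof.* We first check that
$$n\,\mathcal I(\lambda\varepsilon)\le C\lambda^2d\quad\text{for every action set.}\tag{9}$$
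This is trivial for $n=0$. For $K=2$, it follows from Lemma 5 and $\varepsilon^2\le d^2/n$. For $K\ge3$, Lemma 5 gives
$$\frac nd\,\mathcal I(\lambda\varepsilon)\le C\lambda^2\varepsilon^2s^2\min\Big\{\frac1L,\ \varepsilon^2+\frac1d\Big\},$$
and (2) gives $\varepsilon^2s^2\le\min\{d,s+L\}$. If $s\le L$, then $\varepsilon^2s^2/L\le2$. If $s>L$, then $\varepsilon^4s^2\le4$ and $\varepsilon^2s^2/d\le1$. This proves (9).

Now condition on all action sets and on the agent's random seed, which are independent of $v$. The remaining data $x$ takes finitely many values, with probabilities
$$P_x(v)=\prod_{i=1}^nF^{(i)}_{k_i,y_i}(v)\ \prod_{t=1}^T\frac{1+y'_t\,b\langle A_t,v\rangle}2 .$$
Here $F^{(i)}$ belongs to the $i$-th logged action set, $y'_t$ is the $t$-th online reward, and the online arm $A_t$ is determined by the earlier data.

For fixed $v$, the logarithmic gradients of the factors are martingale differences, so their second moments add. An online round contributes at most
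$$\sup_{a\in\mathbb S}\frac{b^2(1-\langle a,v\rangle^2)}{1-b^2\langle a,v\rangle^2}\le b^2 .$$
By Lemma 9, (9) and $T\varepsilon^2\le d^2$,
$$\mathcal J_{\rm tot}:=\sum_x\int\frac{\|\nabla P_x\|^2}{P_x}\le C\lambda^2d(d-1)+Tb^2\le C\lambda^2(d-1)^2 .$$

Linear functions are eigenfunctions of $-\Delta$ with eigenvalue $d-1$. Integration by parts and Cauchy–Schwarz therefore give
$$\sum_x\int P_x(v)\langle z(x),v\rangle=\frac1{d-1}\sum_x\int\langle\nabla P_x,z(x)\rangle\le\frac{\sqrt{\mathcal J_{\rm tot}}}{d-1}\le C\lambda .$$
Choose $\lambda$ so that this is at most $\frac12$, and remove the conditioning. ∎

### C.3 Proof of Theorem 4

Take $\rho$ as in Lemma 10, so that $b\asymp\varepsilon$. It suffices to argue on average over $v\sim\sigma$.

**Part 1.** By Lemmas 7 and 10,
$$\mathbb E\|\hat\theta-\theta^*\|\ge\frac b2\big(1-\mathbb E\langle\hat u,v\rangle\big)\ge\frac b4 .$$

**Part 2.** Suppose such intervals exist with length at most $b/2$. Choose $\hat\theta$ consistent with all of them, or $\hat\theta=0$ if there is no such vector. With probability at least $0.9$ we have $\|\hat\theta-bv\|\le b/2$, and hence $\langle\hat u,v\rangle\ge\sqrt3/2$. Then $\mathbb E\langle\hat u,v\rangle\ge0.9\cdot\frac{\sqrt3}2-0.1>\frac12$, which contradicts Lemma 10.

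**Part 3.** Let $\mathcal F_{t-1}$ be generated by the log, the seed and the first $t-1$ online rounds. Put $z_t=\mathbb E[A_t\mid\mathcal F_{t-1}]/m_1$. For every unit $w$,
$$\mathbb E[\langle A_t,w\rangle\mid\mathcal F_{t-1}]\le\mathbb E\max_{a\in\mathcal A_t}\langle a,w\rangle=m_1,$$
so $\|z_t\|\le1$. The set $\mathcal A_t$ is independent of $(v,\mathcal F_{t-1})$. The expected regret of round $t$ is therefore $m_1b(1-\mathbb E\langle z_t,v\rangle)$, which is at least $m_1b/2$ by Lemma 10. Summing over $t$ and using $m_1\asymp\sqrt{L/d}$ completes the proof. ∎

## D Non-uniform Arms

*Proof of Theorem 6.* In this proof, constants may depend on $K$ and $\beta$, and gradients are Euclidean. The case $n<d$ is immediate, so let $n\ge d$. For every Lipschitz function $\phi$, integration by parts gives
$$\mathbb E[\psi(x_1)\phi(x_1)]=\mathbb E\nabla\phi(x_1).\tag{10}$$
This is justified by a smooth cutoff, since $(1+\|x_1\|)(1+\|\psi(x_1)\|)$ is integrable.

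**Rewards.** Apply (10) in each $x_k$ to the function $\max_j\langle x_j,\theta\rangle$. This gives
$$\mathbb E\Big[\sqrt d\,Y\sum_k\psi(x_k)\,\Big|\,\theta\Big]=\theta\sum_k\mathbb P(k\text{ is chosen}\mid\theta)=\theta .$$
By Cauchy–Schwarz and Assumption 1, the vector in brackets has second moment at most $Cd$ in every direction. Hence $\mathbb E\|\Pi(\tilde\theta-\theta^*)\|^2\le Crd/n$.

**Rejected arms.** Fix $u$, and let $f$ and $F$ be the density and distribution function of $\langle x_1,u\rangle$. Apply (10) to $\phi(x)=\int_{\langle x,u\rangle}^\infty\chi$, for smooth compactly supported $\chi$. Since $\chi$ is arbitrary,
$$\mathbb E\big[\psi(x_1)\mathbf 1\{\langle x_1,u\rangle<t\}\big]=-f(t)\,u\quad\text{for almost every }t .$$

The winning value $t=\max_k\langle x_k,u\rangle$ has density $KfF^{K-1}$. Given $t$ and the winning index, the rejected vectors are independent copies of $x_1$ conditioned on $\langle x_1,u\rangle<t$. Therefore
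$$\mathbb E[\psi(x')\psi(x'')^\top\mid u]=\gamma(u)\,uu^\top,\qquad\gamma(u)=K\int_{\mathbb R}f^3F^{K-3}.$$

For unit $w$, both $|\langle\psi(x'),w\rangle|$ and $|\langle\psi(x''),w\rangle|$ are at most $\sum_k|\langle\psi(x_k),w\rangle|$. They are thus $C$-subgaussian, and in particular $\gamma(u)\le C$.

The interval between the median and the upper quartile of $F$ has mass $\frac14$ and length at most $C$. By Hölder's inequality, the integral of $f^3$ over it is at least $c$. Since $F\ge\frac12$ there, $\gamma(u)\ge c$. So $\Gamma=\mathbb E[\gamma(u)uu^\top]$ satisfies
$$\operatorname{tr}\Gamma\le C,\qquad\Gamma\succeq c\,\mathbb E[\theta\theta^\top]\succeq c\,\theta^*\theta^{*\top}.$$

**Projection.** Let $\hat\Gamma$ be the average of the symmetrized matrices over the first $h$ records, and let $\xi=\|\hat\Gamma-\Gamma\|$. A product of two subgaussian variables is subexponential, so (F4) gives $\mathbb E\xi\le C\sqrt{d/n}$.

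Suppose $r<d$. Every unit $w\in\ker\Pi$ satisfies
$$c\langle w,\theta^*\rangle^2\le w^\top\Gamma w\le\lambda_{r+1}(\hat\Gamma)+\xi\le C/r+2\xi .$$
The total error is then at most $C(1/r+\sqrt{d/n}+rd/n)\le C\sqrt{d/n}$. In this case $n\le d^3$, so $\sqrt{d/n}\le d^2/n$.

If $r=d$, then $\Pi=I_d$ and the error is at most $Cd^2/n$. In this case $\sqrt{n/d}\ge d/2$, so $d^2/n\le2\sqrt{d/n}$. The stated bound holds in both cases. ∎
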